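# Electing a Microcosm

Claude

*Autonomous unpublished manuscript*

### Coverage of Binary Issues when Voters Rank Their Peers

**Abstract.** Flexible Representative Democracy lets voters correct their representatives issue by issue, but only on issues that are *covered*, meaning that some representative sides with the voter majority. We ask how much coverage a deterministic election of $k$ representatives can guarantee. We assume that every voter is a candidate and that ballots sincerely reflect agreement on binary issues which the election rule cannot see, and we take the worst case over all numbers of voters and issues. Approval ballots guarantee nothing. With numerical weights, the best rule leaves a $\Theta(1/k)$ fraction of the issues uncovered. Our main result is that with complete rankings this fraction is $\Theta(\log k/k)$. Rankings therefore suffice to cover almost every issue, and they cost a logarithmic factor that no deterministic rule can avoid. We also show that when the representatives decide by simple majority, the optimal distortion of a deterministic ranked election is $1+\Theta(\log k/\sqrt k)$. A lottery is known to achieve $1+\Theta(1/\sqrt k)$ in expectation.

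## 1 Introduction

A legislature is often expected to be a small copy of its electorate. Drawing the members by lot achieves this on average. It is much less clear that an election can achieve it, because ballots record what voters think of candidates, while the copy is judged on the issues.

The question is especially sharp in the Flexible Representative Democracy (FRD) of Abramowitz and Mattei (2019). Voters in an FRD elect a committee and may then move their voting power among its members on each issue. A committee that leans the wrong way can be overruled, provided at least one member holds the majority view. If no member does, delegation cannot help.

Abramowitz and Mattei found every issue covered in their simulations, using approvals, rankings, and weights. They also proved that no Condorcet-consistent rule guarantees any coverage. We ask whether some other rule does, and which of the three ballots it needs.

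For an arbitrary slate of candidates there is little to hope for. Take a unanimous electorate, $k$ issues, and $2k$ candidates who each agree with the voters on exactly one issue. The ballots do not reveal which issue that is. The $k$ winners may all be right on the same issue while the losers cover everything. We therefore let the voters choose representatives from among themselves. Even then a popular committee can be a very bad one: we will see that Borda can leave almost every issue uncovered.

### 1.1 Contributions

We study deterministic elections among peers with sincere ballots and determine, up to constant factors, the worst-case fraction of uncovered issues for each type of ballot.

| Ballot | Approvals | Rankings | Weights |
|---|---|---|---|
| Uncovered fraction under the best rule | arbitrarily close to $1$ | $\Theta(\log k/k)$ | $\Theta(1/k)$ |

The entries for approvals and weights are short observations. For rankings we (1) construct ballots under which every committee can miss an $\Omega(\log k/k)$ fraction of the issues, (2) prove that for any ballots there is one committee whose vote shares are within mean squared error $O(\log k/k)$ of the electorate's for *all* consistent opinions, (3) deduce a guarantee for FRD with probabilistic delegation, and (4) show in the Appendix that the optimal distortion under simple majority voting is $1+\Theta(\log k/\sqrt k)$. These results concern the information in the ballots, and we place no limit on the running time of a rule.

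## 2 Preliminaries

*Opinions.* There is a set $V$ of $n$ voters and a set of $r$ binary issues. Voter $v$ has opinions $x_v\in\{0,1\}^r$. The agreement $L(u,v)$ is the fraction of issues on which $u$ and $v$ coincide. With $\|z\|^2=\frac1r\sum_i z_i^2$, their disagreement is
$$d(u,v)=1-L(u,v)=\|x_u-x_v\|^2 .$$
It satisfies the triangle inequality. For $W\subseteq V$, let $\bar x_W$ be the average opinion vector in $W$, and let $\operatorname{diam}(W)=\max_{u,v\in W}d(u,v)$.

*Ballots.* Every voter is a candidate. We use the three ballots of Abramowitz and Mattei (2019). With *approvals*, $v$ approves $u$ when $L(v,u)>1/2$. With *rankings*, $v$ lists all of $V$ by decreasing agreement, breaking ties arbitrarily. With *weights*, $v$ reports $L(v,u)/\sum_w L(v,w)$ for each $u$. An opinion profile is *consistent* with the ballots if it can induce them. An *election rule* is a deterministic map from ballots to a committee $D\subseteq V$ of size $k$.

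*Delegation.* On each issue every voter has one voting unit, divided evenly over $D$ by default. A voter who delegates *incisively* gives the whole unit to representatives who agree with her, if there are any. The issue is decided by weighted majority.

*Notation.* We write $\|\cdot\|_2$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$ for the usual Euclidean, operator and Frobenius norms. Graphs are identified with their adjacency matrices. All implied constants are absolute.

### 2.1 Measuring Representation

**Definition 1 (Coverage).** An issue is *uncovered* if a strict majority of voters prefers an outcome that no member of $D$ prefers. Let $\operatorname{unc}(D)$ be the fraction of such issues.

**Definition 2 (Error).** The error of $D$ is $\operatorname{err}(D)=\|\bar x_D-\bar x_V\|^2$.

On an uncovered issue the two vote shares differ by more than $1/2$, so
$$\operatorname{unc}(D)\le 4\operatorname{err}(D).\tag{1}$$

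**Definition 3 (Optimal Guarantee).** For each rule, take the supremum of $\operatorname{unc}(D)$ over all $n\ge k$, all $r$, all opinion profiles, and all ballots they can induce. The infimum over rules is denoted $U_{\rm app}(k)$, $U_{\rm rank}(k)$ or $U_{\rm wt}(k)$, according to the ballot.

## 3 Related Work

Skowron (2015) proposed judging a committee by the decisions it goes on to make. Abramowitz and Mattei (2019) introduced coverage, showed that maximizing it is NP-hard, and derived their impossibility for Condorcet-consistent rules from the paradox of Anscombe (1976). Jaworski and Skowron (2020) studied ranked elections with hidden binary issues and a separate set of candidates, where deterministic rules have unbounded distortion.

The work closest to ours is that of Meir et al. (2021), who also choose representatives from among the voters. They show that a uniformly random committee has expected distortion $1+\Theta(1/\sqrt k)$, and that it is worst-case optimal within a broad class of rules that know all pairwise distances. They observe that a good committee therefore exists for each opinion profile. That committee depends on the opinions, whereas an election must find one committee for all opinions consistent with the ballots. Caragiannis et al. (2024) consider a single decision in a general metric space. In that setting small deterministic panels have distortion at least $5-o(1)$, and a suitable lottery has constant distortion for every draw. We know of no earlier deterministic rule based on rankings whose worst-case coverage or distortion tends to $1$ in our model.

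Our upper bound borrows an idea from stable matching. Karlin et al. (2018) count the downsets of certain posets by repeatedly branching on an element with many elements above and below it. Palmer and Pálvölgyi (2021) sharpen the count using *tangled grids*, whose downsets are bipartite relatives of our prefix graphs. We use the same branching strategy, but we must control the operator norm of the undecided part at every scale, which is the purpose of Lemma 4. We combine this with standard chaining and with repeated halving from discrepancy theory (Matoušek 1999).

Our lower bound collects a gain at each of logarithmically many scales, in the spirit of Ajtai et al. (1984). Its rankings resemble the doubling construction of Irving and Leather (1986), and it turns correlations into opinions by a device of Krivine (1979).

## 4 Difficulties of Election

For lower bounds we write opinions as signs. An *agenda* is a probability distribution over vectors $z\in\{\pm1\}^V$, each describing one issue. The *correlation* of $u$ and $v$ is $\mathbb E[z_uz_v]=2L(u,v)-1$. An agenda with rational probabilities is a finite list of issues. If an agenda induces the ballots through strict inequalities, so does any close enough rational approximation, and in that case we may use real probabilities.

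### 4.1 Approvals and Weights

**Proposition 1.** *For every $k$, $U_{\rm app}(k)=1$. With rankings, the $k$ candidates of highest Borda score can also leave a fraction of the issues arbitrarily close to $1$ uncovered.*

*Proof.* Fix $\varepsilon\in(0,1)$ and a large odd $n$. Let $D$ be the committee elected when everyone approves of everyone. With probability $1-\varepsilon$, a uniformly random set of $(n+1)/2$ voters outside $D$ votes $+1$ and all others vote $-1$. These issues are uncovered. With probability $\varepsilon$, the members of $D$ vote $+1$ and the outsiders vote independently with mean $1/2$.

As $n\to\infty$, the correlations are $1$ within $D$, $\varepsilon/2+o(1)$ between $D$ and outsiders, and $\varepsilon/4+o(1)$ between distinct outsiders. All are positive, so everyone does approve of everyone.

Now compare $c\in D$ with an outsider $u$ under Borda. The $n-1$ voters other than $u$ rank $c$ above $u$, and $u$ ranks $c$ at most $k$ places below herself. Hence Borda elects $D$. ∎

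Weights reveal all pairwise distances, so the usual sampling argument applies.

**Proposition 2.** *For every $k$, $\frac1{2k+2}\le U_{\rm wt}(k)\le\frac1k$.*

*Proof.* Since $L(v,v)=1$, the weights determine $d$. With $\nu=\mathbf 1_D/k-\mathbf 1/n$ we have $\operatorname{err}(D)=-\frac12\nu^\top d\,\nu$, so a rule can minimize the error. A uniformly random committee has expected error at most $1/(4k)$, and (1) gives the upper bound.

For the lower bound let $n=2k+2$, and let $D$ be elected when all distinct voters have agreement $1/2$. Let $\sigma$ be $-1$ on $D$ and $+1$ elsewhere. With probability $1/n$ take $z=\sigma$, which is uncovered. Otherwise multiply $\sigma$ entrywise by a uniformly random sign vector with sum zero. Distinct voters then have correlation $\sigma_u\sigma_v\left(\frac1n-\frac{n-1}{n}\cdot\frac1{n-1}\right)=0$, as required. ∎

### 4.2 Rankings

Rankings leave room to move each agreement slightly without changing any ballot. This room is enough to hide logarithmically more uncovered issues.

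**Theorem 1.** *For every sufficiently large $k$ there are rankings on at most $5k$ voters with the following property. For every committee $D$ of size $k$, some opinion profile induces these rankings without ties and has an $\Omega(\log k/k)$ fraction of issues on which at least three quarters of the voters oppose all of $D$. In particular, $U_{\rm rank}(k)=\Omega(\log k/k)$.*

*Proof Sketch:* An issue $\sigma$ that separates $D$ from everyone else adds a multiple of $\sigma\sigma^\top$ to the correlations, which would ordinarily change the rankings. We build random rankings under which this multiple is the expectation of a matrix that respects the rankings. The deviation from the expectation has small operator norm, so it can be supplied by other issues.

We begin with the last step, which is Krivine's device.

**Lemma 1.** *If $M$ is symmetric with zero diagonal and $\|M\|_{\rm op}\le1/2$, then some agenda has correlation $M(u,v)$ for all $u\neq v$.*

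*Proof.* Let $S$ be the entrywise sine of $\frac\pi2M$. The operator norm is submultiplicative under entrywise products, so the power series gives $\|S\|_{\rm op}\le\sinh(\pi/4)<1$. Thus $I+S$ is a covariance matrix with unit diagonal. The signs of a centered Gaussian vector with this covariance have correlations $\frac2\pi\arcsin S(u,v)=M(u,v)$. ∎

Let $h\ge2$, and let $A$ and $B$ be disjoint sets whose sizes are powers of two, each at least $2^h$. A *labelling* gives every element an $h$-bit string, using all strings equally often within $A$ and within $B$. For $v\in A$ and $u\in B$, let $t(v,u)=t(u,v)$ be the bitwise XOR of their labels, read as an integer with the first bit most significant. A matrix $H\in[-1,1]^{A\times B}$ is *monotone* if each of its rows and columns is a non-increasing function of $t$.

**Lemma 2.** *For all $\sigma\in\{\pm1\}^A$ and $\tau\in\{\pm1\}^B$, one can assign a monotone matrix $H$ to each labelling so that, for a uniformly random labelling,*
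$$\mathbb E H=\frac{h}{900\sqrt{|A||B|}}\;\sigma\tau^\top .$$

*Proof.* **Step 1: random halves.** Suppose $2b$ signs have sum $s$, and let $X$ be the sum over a uniformly random half. We claim that
$$\mathbb E|X|\ge\sqrt b/5.\tag{2}$$
If $|s|\ge b$, this follows from $\mathbb EX=s/2$. Otherwise, choose the half by pairing the signs at random and taking one from each pair. Then $X=s/2+R$, where $R$ is a sum of $Y$ independent uniform signs and $Y\le b$ counts the mixed pairs. We have $\mathbb EY=(b^2-s^2/4)/(2b-1)\ge3b/8$. Given $Y$, the second moment of $R$ is $Y$ and the fourth is at most $3Y^2$, so Hölder's inequality gives $\mathbb E[|R|\mid Y]\ge\sqrt{Y/3}\ge Y/\sqrt{3b}$. As $R$ is symmetric, $\mathbb E|X|\ge\mathbb E|R|\ge\sqrt{3b}/8$, which proves (2).

**Step 2: a gain at every scale.** A *cell* of depth $j$ consists of the elements of $A$, or of $B$, with given first $j$ bits. The next bit divides a cell $A'$ into halves $A'_0,A'_1$. We write $\sigma(A')$ for the sum of $\sigma$ over $A'$.

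We fill in $H$ by recursively processing rectangles $A'\times B'$ of cells of equal depth, starting with $A\times B$. At depth $h$ we set $H=0$ on the rectangle. At smaller depth, call the quadrants $A'_0\times B'_0$ and $A'_1\times B'_1$ *near* and the other two *far*.

- If $\sigma(A')\tau(B')\ge0$, set $H=1$ on the near quadrants and process the far ones.
- Otherwise, set $H=-1$ on the far quadrants and process the near ones.

In every row and column of the rectangle, near entries have smaller $t$ than far entries. By induction $H$ is monotone.

Put $\hat\sigma=\sigma(A'_0)-\sigma(A'_1)$ and $\hat\tau=\tau(B'_0)-\tau(B'_1)$. In both cases, the entries just fixed contribute
$$\tfrac12\big(|\sigma(A')\tau(B')|+\hat\sigma\hat\tau\big)$$
to $\sigma^\top H\tau$. At depth $j$, the term $\hat\sigma\hat\tau$ has mean zero given the first $j$ bits of all labels.

For $1\le j<h$, exactly $2^j$ rectangles are processed at depth $j$, and the first $j-1$ bits determine which pairs of prefixes they correspond to. Given those bits, $A'$ and $B'$ are independent random halves of their parent cells. By (2), depth $j$ contributes at least $2^j\cdot\frac1{50}\cdot2^{-j}\sqrt{|A||B|}$ in expectation. Hence
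$$\sigma^\top(\mathbb EH)\tau\ge\tfrac{h-1}{50}\sqrt{|A||B|}\ge\tfrac h{100}\sqrt{|A||B|}.\tag{3}$$

**Step 3: symmetrization.** Let $\mathcal H$ be the set of all expectations $\mathbb EH$ obtainable by assigning monotone matrices to labellings. It is convex and invariant under permutations of rows and of columns. It is also closed under negation, because complementing every label in $B$ reverses the order of $t$ and preserves the distribution of the labelling.

Call a sign vector *regular* if it is constant or has sum zero. For regular $\sigma$, consider the permutation matrices $\pi$ with $\pi\sigma=\chi(\pi)\sigma$ for some $\chi(\pi)\in\{\pm1\}$. The average of $\chi(\pi)\pi$ over this group is the orthogonal projection onto the vectors $z$ with $\pi z=\chi(\pi)z$ for all such $\pi$. These vectors are exactly the multiples of $\sigma$. If $\sigma$ and $\tau$ are both regular, we can therefore project $\mathbb EH$ on both sides without leaving $\mathcal H$. By (3) and $0\in\mathcal H$,
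$$\lambda\sigma\tau^\top\in\mathcal H,\qquad\text{where }\lambda=\frac h{100\sqrt{|A||B|}} .$$

A general sign vector is $\sigma=c\mathbf 1+2w$ with $|c|\le1$ and $w\in[-1,1]^A$ of sum zero. Since $|A|$ is even, $w$ is a convex combination of sign vectors of sum zero. So $\sigma/3$ is a convex combination of regular vectors, and likewise $\tau/3$. Convexity gives $\frac\lambda9\sigma\tau^\top\in\mathcal H$. ∎

Independent copies of this construction give one set of ballots that works for every $\sigma$.

**Lemma 3.** *Let $h\ge2$, and partition $V$ into blocks $B_1,B_2,\dots$ whose sizes are powers of two between $2^h$ and $m$. There are ballots in which each voter ranks herself first and then the others block by block, in this order, such that the following holds. For $\sigma\in\{\pm1\}^V$ put*
$$y_v=\sigma_v\sqrt{h/(900|B_I|)}\qquad(v\in B_I),$$
*and let $Y$ be $yy^\top$ with its diagonal set to zero. For every $\sigma$ there is a symmetric matrix $H$, with zero diagonal and entries in $(-2,2)$, such that*

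1. *for every $v$ and $J$, $H(v,\cdot)$ strictly decreases along $v$'s ranking of $B_J\setminus\{v\}$;*
2. *$\|H-Y\|_{\rm op}\le10m\sqrt n$.*

*Proof.* Draw an independent labelling for each pair of blocks, and put $t=0$ within blocks. Number the voters $1,\dots,n$ and let $T(v,u)=t(v,u)+(v+u)/n$ for $u\ne v$, with $T(v,v)=0$. Within each block, $v$ ranks by increasing $T(v,\cdot)$. This refines the order by $t$.

Fix $\sigma$. Define $H$ between blocks by Lemma 2 and symmetry, and set it to zero within blocks. For a unit vector $f$ with restrictions $f_I$ to the blocks, $f^\top Hf$ is a sum of independent terms indexed by $I<J$. Each has absolute value at most $2m\|f_I\|_2\|f_J\|_2$, and the squares of these bounds sum to at most $2m^2$. Hoeffding's inequality gives
$$\Pr\big[\,|f^\top(H-\mathbb EH)f|>4m\sqrt n\,\big]\le2e^{-4n}.$$

The unit sphere has a $\frac14$-net of size at most $9^n$, and the operator norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on such a net (Vershynin 2018, Chapter 4). Since $2\cdot2^n9^ne^{-4n}<1$, some choice of labellings gives $\|H-\mathbb EH\|_{\rm op}\le8m\sqrt n$ for all $\sigma$. Fix that choice.

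The matrix $Y-\mathbb EH$ is block diagonal with norm at most $h/900\le m$. Finally, subtracting a small positive multiple of $T$ from $H$ makes the decrease strict and keeps the stated bounds. ∎

*Proof of Theorem 1.* Let $h=\lfloor\frac15\log_2k\rfloor$ and $m=2^h$. Take $N=\lceil4k/m\rceil$ blocks of size $m$, so that $4k\le n\le5k$, and use the ballots of Lemma 3. Given $D$, let $\sigma$ be $-1$ on $D$ and $+1$ elsewhere, and take the corresponding $H$ and $Y$. Put
$$a=\frac1{32N},\qquad\varepsilon=\frac{ah}{900m}=\frac h{28800\,n},\qquad f_I=1-\frac I{2N}.$$
Then $aY(u,v)=\varepsilon\sigma_u\sigma_v$ for $u\neq v$. The agenda has three parts.

- With probability $1/2$, voters vote independently, with mean $f_I$ in block $B_I$.
- With probability $\varepsilon$, the issue is $\sigma$.
- With probability $1/2-\varepsilon$, the issue is drawn from Lemma 1 with $M=a(H-Y)/(1/2-\varepsilon)$.

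The last part exists for large $k$ because $\|M\|_{\rm op}=O(m^2/\sqrt n)=O(k^{-1/10})$.

Distinct voters $v\in B_I$ and $u\in B_J$ have correlation $\frac12f_If_J+aH(v,u)<1$. When $J$ increases, the first term drops by at least $1/(8N)=4a$, while the second lies in $(-2a,2a)$. Within a block, the order is determined by $H$. So the agenda induces the prescribed ballots without ties.

On the issue $\sigma$, all of $D$ is opposed by $n-k\ge3n/4$ voters, and $\varepsilon=\Omega(\log k/k)$. ∎

## 5 Guaranteeing Coverage

We now show that no ballots are worse than these by more than a constant factor. We state the result for any subset of the voters, as the Appendix requires.

**Theorem 2.** *There is an absolute constant $C$ such that for all rankings, all $W\subseteq V$ and all $1\le k\le|W|$, at least a fraction $1-\frac1{5k}$ of the $k$-subsets $D\subseteq W$ satisfy*
$$\|\bar x_D-\bar x_W\|^2\le C\operatorname{diam}(W)\,\frac{\log(2k)}k$$
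*simultaneously for every opinion profile consistent with the rankings.*

The set of such committees depends only on the ballots. Take $W=V$ and elect the lexicographically first of them. Together with (1) and Theorem 1, this gives our main result.

**Corollary 1.** $U_{\rm rank}(k)=\Theta(\log k/k)$.

### 5.1 Prefix Graphs

Fix $W$ with $N=|W|\ge2$. Each voter's ballot orders the edges at that voter in the complete graph on $W$. A *prefix graph* is a graph that contains, with each edge, all earlier edges at both endpoints. For every consistent opinion profile and every $\theta$, the graph $\{uv:d(u,v)\le\theta\}$ is a prefix graph. We will show that a few yes-or-no questions determine any prefix graph approximately.

In a graph $F$ on $W$, give the edge $uv$ the *weight* $\deg_F(u)+\deg_F(v)$. For $e\in F$, let $F^-(e)$ be the set of edges reachable from $e$ in zero or more steps, each of which moves to an earlier edge of $F$ at a shared endpoint. Define $F^+(e)$ in the same way using later edges.

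**Lemma 4.** *Let $\Delta$ be a positive integer. If $\|F\|_{\rm op}>6\Delta$, then for some $e\in F$ both $F^-(e)$ and $F^+(e)$ have total weight at least $\Delta^3$.*

*Proof.* Let $Q$ be the set of edges $e$ for which $F^-(e)$ has weight less than $\Delta^3$. We show that $\|Q\|_{\rm op}\le3\Delta$.

Let $p_v(u)$ be the position of $vu$ among the edges of $F$ at $v$. Fix a vertex $v$ that has an edge in $Q$, and let $e$ be its last such edge. Whenever $vu\in Q$, the set $F^-(e)$ contains $vu$, and hence the first $p_u(v)$ edges of $F$ at $u$. The endpoint $u$ contributes at least $p_u(v)$ to the weight of each of them. Therefore
$$\sum_{u:\,vu\in Q}p_u(v)^2<\Delta^3 .$$

Let $\varphi(a)=\max(a,\Delta)^2$ and $\rho_{vu}=\varphi(p_u(v))/\varphi(p_v(u))$. The positions $p_v(u)$ are distinct and $\varphi(a)\le\Delta^2+a^2$, so
$$\sum_{u:\,vu\in Q}\rho_{vu}\le\sum_{a\ge1}\frac{\Delta^2}{\varphi(a)}+\frac1{\Delta^2}\sum_{u:\,vu\in Q}p_u(v)^2\le2\Delta+\Delta .$$
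Since $\rho_{vu}\rho_{uv}=1$, every vector $f$ satisfies $2|f_uf_v|\le\rho_{vu}f_v^2+\rho_{uv}f_u^2$. Summing over the edges of $Q$ gives $|f^\top Qf|\le3\Delta\|f\|_2^2$.

Reversing all orders gives the same bound for the set $Q'$ defined through $F^+$. If every edge lay in $Q\cup Q'$, then $0\le F\le Q+Q'$ entrywise, and so $\|F\|_{\rm op}\le6\Delta$. ∎

We use the Hanson–Wright inequality in the following form (Rudelson and Vershynin 2013). If $\xi$ has independent mean-zero coordinates in $[-1,1]$ and $M$ has zero diagonal, then for an absolute constant $C_0$ and all $t>0$,
$$\Pr\big[\,|\xi^\top M\xi|>C_0(\sqrt t\,\|M\|_F+t\|M\|_{\rm op})\,\big]\le2e^{-t}.\tag{4}$$

**Lemma 5.** *Let $(\xi_v)_{v\in W}$ be independent, with mean zero and values in $[-1,1]$. With probability at least $1-\frac1{10N}$, every prefix graph $G$ satisfies $|\xi^\top G\xi|=O(N\log N)$.*

*Proof.* We learn an unknown prefix graph $G$ while maintaining a graph $F$ of undecided edges, initially complete. Let $J=\lceil\log_2N\rceil$, and run stages $j=J-1,\dots,0$.

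In stage $j$, as long as $\|F\|_{\rm op}>6\cdot2^j$, take the lexicographically first edge $e$ provided by Lemma 4 with $\Delta=2^j$ and ask whether $e\in G$. If so, all of $F^-(e)$ lies in $G$. If not, none of $F^+(e)$ does. Remove the decided set from $F$.

At the start of stage $j$ we have $\|F\|_{\rm op}\le12\cdot2^j$. The total weight of $F$ is then
$$\sum_v\deg_F(v)^2=\|F\mathbf 1\|_2^2\le144N4^j .$$
Each question removes weight at least $8^j$, and the weights of the remaining edges cannot increase. So stage $j$ asks at most $144N/2^j$ questions, and at most $288N/2^j$ have been asked in total when it ends.

Let $G_j$ consist of the edges found to lie in $G$ during stage $j$. It is determined by the answers so far, so it takes at most $2^{288N/2^j}$ values as $G$ varies. It is a subgraph of $F$ at the start of the stage, so
$$\|G_j\|_{\rm op}\le12\cdot2^j,\qquad\|G_j\|_F^2=\mathbf 1^\top G_j\mathbf 1\le N\|G_j\|_{\rm op}.$$

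Apply (4) to every possible $G_j$ with $t_j=300N/2^j+\ln N$. Since $288\ln2<200$ and $N/2^j\ge2^{J-1-j}$, the total failure probability is at most $\frac2N\sum_je^{-100N/2^j}<\frac1{10N}$. Outside this event, using $\sqrt{t_j}\|G_j\|_F\le N+t_j\|G_j\|_{\rm op}$, we get
$$|\xi^\top G_j\xi|=O(N+2^j\ln N)$$
for all $G$ and $j$. These bounds sum to $O(N\log N)$. The remainder $G-\sum_jG_j$ is a subgraph of the final $F$, so it contributes at most $6N$. ∎

### 5.2 Election by Halving

*Proof of Theorem 2.* We first reduce a set $W$ of size $N$ to a size $N'$ with $N/2\le N'<N$. Keep each voter independently with probability $N'/N$, and let $\xi_v$ be the indicator that $v$ is kept, minus $N'/N$.

Fix $o\in W$. By Hoeffding's inequality, except with probability $2N^{-7}\le\frac1{10N}$, the sum of $\xi$ over every final segment of $o$'s ranking of $W$ is at most $2\sqrt{N\ln N}$ in absolute value. Assume this event and the event of Lemma 5. Both depend only on $\xi$ and the ballots.

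Now take any consistent opinion profile and put $\delta=\operatorname{diam}(W)$, so that $d(u,v)=\int_0^\delta\mathbf 1[d(u,v)>\theta]\,d\theta$ on $W$. Each set $\{v:d(o,v)>\theta\}$ is a final segment. Each graph $\{uv:d(u,v)>\theta\}$ is the difference of two prefix graphs, one of them complete. Integrating over $\theta$ gives
$$\Big|\sum_v\xi_vd(o,v)\Big|\le2\delta\sqrt{N\ln N},\qquad|\xi^\top d\,\xi|=O(\delta N\log N).$$
Since $2\langle x_u-x_o,x_v-x_o\rangle=d(o,u)+d(o,v)-d(u,v)$,
$$\Big\|\sum_v\xi_v(x_v-x_o)\Big\|^2=\Big(\sum_v\xi_v\Big)\Big(\sum_v\xi_vd(o,v)\Big)-\frac12\xi^\top d\,\xi=O(\delta N\log N).$$

Add or remove $|\sum_v\xi_v|\le2\sqrt{N\ln N}$ uniformly chosen voters to obtain a set $W'$ of size exactly $N'$. By symmetry, $W'$ is a uniformly random subset of that size. Each change moves the vector above by at most $\sqrt\delta$, and after all changes that vector equals $N'(\bar x_{W'}-\bar x_W)$. Hence, with probability at least $1-\frac1{5N}$, all consistent profiles satisfy
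$$\|\bar x_{W'}-\bar x_W\|=O\big(\sqrt{\delta\log N/N}\big).\tag{5}$$

Choose $j$ with $2^jk\le|W|<2^{j+1}k$. Reduce $W$ to size $2^jk$ if necessary, and then halve it $j$ times. The result $D$ is a uniformly random $k$-subset, and the failure probabilities sum to at most $\frac1{5k}$. Diameters never increase, so the bounds (5) sum to $O(\sqrt{\operatorname{diam}(W)\log(2k)/k})$. ∎

### 5.3 Adding Delegation

A committee with small error is rarely far from the voters, so delegation has little to repair.

**Theorem 3.** *Elect $D$ by the rule following Theorem 2. Suppose that on each issue every voter independently delegates incisively with probability $\alpha$. For $0<\gamma\le1/2$, the expected fraction of all issues that are decided against a voter majority of share at least $1/2+\gamma$ is at most*
$$4C\,\frac{\log(2k)}k\,\max\Big\{1,\frac{(1-\alpha)^2}{\gamma^2}\Big\}+e^{-\gamma^2n/2}.$$

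*Proof.* Let $p\ge1/2+\gamma$ and $q$ be the shares of $V$ and $D$ that hold the majority view on an issue. If $q=1$ the majority wins. If $0<q<1$, its expected share of the voting units is $p-(1-\alpha)(p-q)$. When $(1-\alpha)(p-q)\le\gamma/2$, Hoeffding's inequality shows that it loses with probability at most $e^{-\gamma^2n/2}$.

On every remaining issue, either $q=0$ or $(1-\alpha)(p-q)>\gamma/2$. In both cases $4(p-q)^2\max\{1,(1-\alpha)^2/\gamma^2\}\ge1$. Markov's inequality and the bound on $\operatorname{err}(D)$ complete the proof. ∎

At $\alpha=0$ this is a guarantee of majority agreement for ordinary Representative Democracy on issues with a clear majority. Once $\alpha\ge1-\gamma$, the first term no longer depends on the margin. For $\gamma\le1/4$, no election rule and no pattern of delegation can bring the worst case below order $\log k/k$, because the uncovered issues of Theorem 1 are always lost.

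## 6 Discussion

Among peers, complete rankings contain enough information to elect a committee that resembles the electorate on almost all issues. The rule has to use that information differently from rules that reward popularity. In Proposition 1, every voter prefers the members of one committee to everyone else but herself, and that committee covers almost nothing.

*Elections and Lotteries.* If the issues are fixed in advance, a random committee leaves at most a $2^{-k}$ fraction uncovered in expectation. Suppose instead that an agenda setter sees the committee and may then choose any issues consistent with the voters' rankings. Theorem 1 applies to every committee, so it now applies to lotteries too. Theorem 2 shows that the uniform lottery is optimal against such an agenda setter, up to a constant factor.

*Checking a Committee.* The events used in each halving step can be verified from the ballots. Maximizing or minimizing $\xi^\top G\xi$ over prefix graphs is a linear program, because every point of $[0,1]^{\binom W2}$ that respects the orders is an average of prefix graphs. Repeating each step until it passes yields, in expected polynomial time, a committee that is certain to meet the guarantee.

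*Future Work.* We have not given a deterministic polynomial-time rule, and our constants are too large to guide the choice of a real committee size. It would be useful to find a simple rule with the same rate, and to learn what can be guaranteed from truncated, noisy, or strategic rankings.

## References

Abramowitz B, Mattei N (2019) Flexible representative democracy: An introduction with binary issues. In: Proc. 28th IJCAI. Extended version arXiv:1811.02921

Ajtai M, Komlós J, Tusnády G (1984) On optimal matchings. Combinatorica 4:259–264

Anscombe GEM (1976) On frustration of the majority by fulfilment of the majority's will. Analysis 36(4):161–168

Caragiannis I, Micha E, Peters J (2024) Can a few decide for many? The metric distortion of sortition. In: Proc. 41st ICML

Gkatzelis V, Halpern D, Shah N (2020) Resolving the optimal metric distortion conjecture. In: Proc. 61st FOCS

Irving RW, Leather P (1986) The complexity of counting stable marriages. SIAM Journal on Computing 15(3):655–667

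Jaworski M, Skowron P (2020) Evaluating committees for representative democracies: The distortion and beyond. In: Proc. 29th IJCAI

Karlin AR, Oveis Gharan S, Weber R (2018) A simply exponential upper bound on the maximum number of stable matchings. In: Proc. 50th STOC

Krivine JL (1979) Constantes de Grothendieck et fonctions de type positif sur les sphères. Advances in Mathematics 31:16–30

Matoušek J (1999) Geometric Discrepancy. Springer

Meir R, Sandomirskiy F, Tennenholtz M (2021) Representative committees of peers. Journal of Artificial Intelligence Research 71:401–429

Palmer C, Pálvölgyi D (2021) At most $3.55^n$ stable matchings. In: Proc. 62nd FOCS

Rudelson M, Vershynin R (2013) Hanson–Wright inequality and sub-gaussian concentration. Electronic Communications in Probability 18(82):1–9

Skowron P (2015) What do we elect committees for? A voting committee model for multi-winner rules. In: Proc. 24th IJCAI

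Vershynin R (2018) High-Dimensional Probability. Cambridge University Press

## 7 Appendix

Let $k$ be odd, and suppose the representatives decide each issue by simple majority, without delegation. The *cost* of the outcomes is the fraction of voter–issue pairs in which the voter disagrees with the outcome. Direct Democracy has the least possible cost, which we denote OPT. The *distortion* of an election rule is the supremum of its cost divided by OPT, over all profiles with $\mathrm{OPT}>0$ and all ballots they can induce.

**Theorem 4.** *For elections of $k$ peers from sincere complete rankings, the least distortion of a deterministic rule is $1+\Theta(\log k/\sqrt k)$.*

### 7.1 A Rule with Low Distortion

The diameter of the electorate may be much larger than OPT, so we apply Theorem 2 in layers around a central voter.

*Proof of the upper bound.* Assume $n>k\ge3$. Gkatzelis et al. (2020) give a deterministic rule that selects, from rankings alone, a candidate whose total distance to the voters is at most three times the minimum in every consistent pseudometric. Let $o$ be its winner and let $\rho=\frac1n\sum_vd(o,v)$. The average of $d$ over all pairs is at most $2\,\mathrm{OPT}$, so $\rho\le6\,\mathrm{OPT}$.

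Let $J=\lfloor\log_2k\rfloor+1$, and for $0\le l\le J$ put
$$s_l=\lfloor k/2^l\rfloor,\qquad t_l=\lfloor(s_l+1)n/(k+1)\rfloor .$$
Cut $o$'s ranking into consecutive layers $W_1,\dots,W_J$ of sizes $n_l=t_{l-1}-t_l$, followed by a tail of $t_J\le n/k$ voters. Give layer $l$ exactly $k_l=s_{l-1}-s_l\ge1$ seats. These sum to $k$. Since $|n_l-k_ln/(k+1)|<1$, we have $n_l\ge k_l$ and $|n_l/n-k_l/k|\le2/k$. Choose $D_l\subseteq W_l$ of size $k_l$ by Theorem 2, and elect $D=\bigcup_lD_l$.

Let $R_l=\max_{v\in W_l}d(o,v)$, so that $\operatorname{diam}(W_l)\le2R_l$. For $0\le\theta<R_J$, let $l$ be the first index with $R_l>\theta$. The layers from $l$ onward have $s_{l-1}\le2(s_l+1)\le8kt_l/n$ seats, and all $t_l$ voters after layer $l$ satisfy $d(o,v)>\theta$. Integrating over $\theta$ gives
$$\sum_lk_lR_l\le8k\rho .$$

Translate the opinion vectors so that $x_o=0$. Then
$$\bar x_D-\bar x_V=\sum_l\frac{k_l}k(\bar x_{D_l}-\bar x_{W_l})+\sum_l\Big(\frac{k_l}k-\frac{n_l}n\Big)\bar x_{W_l}-\frac1n\sum_{v\in\text{tail}}x_v .$$
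By Theorem 2 and $\|\bar x_{W_l}\|\le\sqrt{R_l}$, the two terms for layer $l$ have norm $O(\sqrt{k_lR_l\log k}/k)$. By Cauchy–Schwarz, the tail has norm at most $\sqrt{\rho/k}$, and $\sum_l\sqrt{k_lR_l}\le\sqrt{8Jk\rho}$. Therefore
$$\operatorname{err}(D)=O\big(\mathrm{OPT}\cdot(\log k)^2/k\big).$$

Consider an issue on which the committee decides against the voter majority, and let $p$ and $q$ be the majority's shares in $V$ and $D$. The extra cost on this issue is $2p-1\le2(p-q)$. If $p>3/4$, this is at most $8(p-q)^2$. The issues with $p\le3/4$ form a fraction at most $4\,\mathrm{OPT}$. By Cauchy–Schwarz, the total extra cost is at most
$$4\sqrt{\mathrm{OPT}\cdot\operatorname{err}(D)}+8\operatorname{err}(D)=O\big(\mathrm{OPT}\cdot\log k/\sqrt k\big).\qquad∎$$

### 7.2 A Matching Lower Bound

We return to Lemma 3, now with blocks of unequal size.

*Proof of the lower bound.* For large $k$, let $h=\lfloor\frac1{15}\log_2k\rfloor$, $m=2^{3h}$ and $N=\lceil2k/m\rceil$. For $l=0,\dots,h-1$, *tier* $l$ consists of $2^lN$ blocks of size $m/4^l\ge2^h$. Then $Nm\le n\le2Nm$ and $2k\le n\le6k$. Number the blocks tier by tier. Tier $l$ holds at most a $2^{-l}$ fraction of the voters and its block numbers are at most $2^{l+1}N$, so the average voter's block number is at most $2hN$.

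Use the ballots of Lemma 3, and let $D$ be any committee of size $k$. Let $\sigma$ be $-1$ on $D$ and $+1$ elsewhere, with the corresponding $y$, $Y$ and $H$. Put $a=1/(hN)$ and $g=\sqrt{2a}\,y$. In tier $l$ we have $|g_v|=2^l/\sqrt{450Nm}\le1/2$. Write $\bar g_V$ and $\bar g_D$ for the averages of $g$. Since $n\ge2k$,
$$\Gamma:=\bar g_V-\bar g_D\ge\frac1n\sum_v|g_v|=\frac{h\sqrt{Nm}}{n\sqrt{450}}\ge\frac h{30\sqrt n}.$$

Let $\beta=-(\bar g_V+\bar g_D)/2$, so that $|\beta|\le1/2$. We specify the issues by their masses. Normalizing the total mass changes neither the rankings nor the distortion.

- Mass $1/4$: independent votes with means $g_v+\beta$.
- Mass $1/4$: independent votes with means $g_v-\beta$.
- Mass $1/2$: the agenda of Lemma 1 with $M=2a(H-Y)$, whose norm is $O(m^2/\sqrt n)=o(1)$.
- For each $I$ and each $v\in B_I$, mass $2aI$: the issue on which $v$ alone dissents.

Distinct voters $v\in B_I$ and $u\in B_J$ disagree on issues of total mass
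$$\tfrac12-\tfrac14\beta^2-\tfrac12aH(v,u)+2a(I+J)>0 .$$
Since $|aH(v,u)/2|<a$, these issues induce the prescribed ballots without ties. Before normalization, Direct Democracy costs at most $1/2$ on the first three groups together and at most $2a\cdot2hN=4$ on the last.

In the first group, the committee's average vote has mean $-\Gamma/2$ and variance at most $1/k$. The electorate's average vote has mean $\Gamma/2$ and variance at most $1/n$. By Chebyshev's inequality, with probability $1-O(1/h^2)\ge1/2$ the committee chooses $-1$ while the electorate's average is at least $\Gamma/4$. Each such issue costs at least $\Gamma/4$ more than under Direct Democracy, so the total extra cost is at least $\Gamma/32$. The distortion is therefore at least
$$1+\Gamma/144=1+\Omega(\log k/\sqrt k).\qquad∎$$
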